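# A DOUBLE-LOGARITHMIC STABILITY LAW FOR THE UNIVERSAL LEARNING PRINCIPLE OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The universal learning principle for graph neural networks (GNNs) asks that a filter $\sum_k\theta_k\tilde{\mathbf A}^k$ satisfy $\|\boldsymbol\theta\|_1\le M$ and have an $L$-Lipschitz response. Its purpose is to keep the network convergent and stable at infinite depth. We determine how much stability it provides on undirected graphs of arbitrary size. Fix $M\le L$, and let the normalized adjacency matrix move by $\epsilon$ in spectral norm. The worst-case change of a depth-$K$ filter is then of order $\epsilon\ln\ln\min\{K,1/\epsilon\}$ once this minimum is large. The principle therefore does not give linear stability, but its loss is exponentially smaller than the known logarithmic bound for general Lipschitz filters. An explicit infinite-depth filter attains the rate on unweighted graphs. We also sharpen the standard stability constant $\sum_k k|\theta_k|$. Among $L$-Lipschitz filters of any depth for which this sum is at most $S$, where $S\ge L$, the worst constant is $\frac2\pi L\ln(S/L)+O(L)$.

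## 1 INTRODUCTION

Many GNNs extract node features and then propagate them with a graph filter. The filter may be fixed, as in PPNP (Klicpera et al., 2019), or learned, as in ChebNet (Defferrard et al., 2016), DAGNN (Liu et al., 2020) and GPR-GNN (Chien et al., 2021). Observed graphs contain errors, so one would like the sensitivity of the filter to stay bounded as its depth grows.

The paper *Towards the Universal Learning Principle for Graph Neural Networks*, cited below as ULP, proposes two requirements for this purpose. The coefficients should be absolutely summable, which gives convergence. The response should be $L$-Lipschitz, which is meant to turn a perturbation of size $\epsilon$ into an output change of at most $L\epsilon$. The second inference is valid when the eigenvectors stay fixed, or when the perturbation is measured in Frobenius norm. However, editing a small fraction of the edges at every node moves the eigenvectors and can have large Frobenius norm. The spectral norm is the natural measure for such edits.

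Two kinds of size-independent estimates are available in spectral norm. The first is $\epsilon\sum_k k|\theta_k|$ (Kenlay et al., 2021), which the principle allows to be infinite. The second is $O(L\epsilon\ln(1/\epsilon))$ for small $\epsilon$ (Aleksandrov and Peller, 2010), which ignores the coefficients. We show that the two requirements of the principle together give a much stronger estimate, and that this estimate is optimal.

The paper makes three contributions, all for undirected graphs and the spectral norm. 1) For $M\le L$, we determine the worst-case stability under the principle up to absolute constants, jointly in $M$, $L$, the depth and the perturbation size. The loss relative to $L\epsilon$ is an iterated logarithm. 2) We improve the constant $S=\sum_k k|\theta_k|$ to $\frac2\pi L\ln(S/L)+O(L)$ for $L$-Lipschitz filters with $L\le S$. Over filters of unrestricted depth, this is optimal up to the $O(L)$ term. 3) We give a single filter that obeys the principle with $M=L=1$ and has worst-case change $(\frac2\pi+o(1))\epsilon\ln\ln(1/\epsilon)$. We also show that a weighted $\ell_1$ constraint restores linear stability only if it makes the Lipschitz requirement redundant.

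## 2 PRELIMINARIES

**Notations.** Graphs are finite and undirected, with nonnegative weights and self-loops $a_{ii}=1$. The normalized adjacency matrix $\tilde{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ is a symmetric contraction. We write $\|\cdot\|$ for the spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Graph filters.** A filter is a real power series $g(z)=\sum_{k\ge0}\theta_kz^k$ with $\|\boldsymbol\theta\|_1<\infty$. Here $z=1-\lambda\in[-1,1]$, where $\lambda$ is the Laplacian frequency. We write $\mathrm{Lip}(g)$ for the Lipschitz constant on $[-1,1]$, and $S(g)=\sum_k k|\theta_k|$. For $K\in\mathbb N_+\cup\{\infty\}$, the principle of ULP defines the class

$$\mathcal F(M,L,K)=\{g:\ \|\boldsymbol\theta\|_1\le M,\ \ \mathrm{Lip}(g)\le L,\ \ \theta_k=0\text{ for }k>K\}.$$

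**Stability.** The stability modulus and the stability constant of $g$ are

$$\omega_g(\epsilon)=\sup_{\|\tilde{\mathbf A}-\tilde{\mathbf A}'\|\le\epsilon}\|g(\tilde{\mathbf A})-g(\tilde{\mathbf A}')\|,\qquad \Lambda(g)=\sup_{\epsilon>0}\frac{\omega_g(\epsilon)}{\epsilon}.$$

The first supremum runs over pairs of graphs on a common node set of any size. Thus $\omega_g(\epsilon)$ is the largest change of the representation $\mathbf Z=g(\tilde{\mathbf A})f(\mathbf X)$ over features $f(\mathbf X)$ of unit norm. We call $g$ *linearly stable* if $\Lambda(g)<\infty$. For symmetric contractions $\mathbf B,\mathbf B'$, telescoping gives

$$\|g(\mathbf B)-g(\mathbf B')\|\le\sum_k|\theta_k|\min\{2,\ k\|\mathbf B-\mathbf B'\|\}.\tag{1}$$

Hence $\Lambda(g)\le S(g)$, and every filter is uniformly continuous on contractions, independently of their dimension.

## 3 RELATED WORKS

### 3.1 STABILITY OF GRAPH FILTERS

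Levie et al. (2019) prove linear stability for filters in a Cayley smoothness space. Kenlay et al. (2021) obtain the constant $S(g)$ for polynomials and bound the perturbation norm in terms of edge edits. Weighted coefficient sums also appear in the random-graph analysis of Keriven et al. (2020). Gama et al. (2020) use Lipschitz conditions on the response, with constants that involve the graph size and the misalignment of eigenvectors. Maskey et al. (2023) obtain linear bounds either in Schatten norms or under a Lipschitz condition on $g'$. Recently, Schmidt and Mateos (2026) use a stability constant as an objective for filter design. We know of no earlier sharp estimate under a coefficient constraint and a Lipschitz constraint together.

### 3.2 OPERATOR LIPSCHITZ FUNCTIONS

A Lipschitz function need not be Lipschitz on matrices uniformly in the dimension (Farforovskaya, 1972; Kato, 1973). A function with the latter property must be differentiable everywhere (Johnson and Williams, 1975). This explains the qualitative failure of our example, which has no derivative at $z=1$, but it gives no rate.

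The closest work is Aleksandrov and Peller (2011). They prove a sharp $\epsilon\ln\ln(1/\epsilon)$ modulus for the function $|x|$, related bounds for concave functions, and a bound $O(L\epsilon\ln n)$ for $n\times n$ matrices. They also construct a bounded Lipschitz function with modulus at least $c\epsilon\sqrt{\ln(1/\epsilon)}$. Our upper bound therefore fails without a coefficient constraint. It covers filters that oscillate on every scale, with no convexity assumption.

We use Schur multipliers, as they do, and the classical idea of testing geometrically spaced eigenvalues against a Hilbert matrix (see Davies, 1988). The number $2/\pi$ comes from triangular truncation (Angelos et al., 1992; Mathias, 1993). The main new step is to assign unequal weights to spectral bands, so that the loss inside a band is absorbed by the loss between bands.

## 4 STABILITY UNDER THE LEARNING PRINCIPLE

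### 4.1 THE OPTIMAL STABILITY OF GRAPH FILTERS

All upper bounds below hold for arbitrary real symmetric contractions. All lower bounds are realized by unweighted graphs in which each node loses, and gains, a number of edges at most $\epsilon$ times its degree.

**Theorem 1.** *Let $0<M\le L$, $K\in\mathbb N_+\cup\{\infty\}$ and $0<\epsilon<1$. Put $T=\frac ML\min\{K,1/\epsilon\}$. Then*

$$\sup_{g\in\mathcal F(M,L,K)}\omega_g(\epsilon)\ \asymp\ L\epsilon\,\min\{1,T\}\,\ln\ln(e^e+T).\tag{2}$$

*The upper bound also holds when $M>L>0$.*

When $T<1$, the elementary estimate (1) is already sharp. The substance of the theorem is the range $T\ge1$. For $M=L=1$ and large $K$, the worst stability constant at depth $K$ is of order $\ln\ln K$. At infinite depth, the worst modulus is of order $\epsilon\ln\ln(1/\epsilon)$ as $\epsilon\to0$.

If the budget is placed on $S(g)$, the leading constant can be found as well.

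**Theorem 2.** *For all $0<L\le S<\infty$,*

$$\Big|\ \sup\{\Lambda(g):\mathrm{Lip}(g)\le L,\ S(g)\le S\}-\frac2\pi L\ln\frac SL\ \Big|\le CL.\tag{3}$$

*The same holds if the supremum is restricted to polynomials of arbitrary degree.*

One might try to restore linear stability with a slightly stronger summability requirement. The next result settles this for weighted $\ell_1$ constraints.

**Corollary 1.** *Let $w_k\ge1$. Every Lipschitz filter with $\sum_kw_k|\theta_k|<\infty$ is linearly stable if and only if $\inf_{k\ge1}w_k/k>0$.*

In that case the coefficient constraint implies Lipschitz continuity by itself. The proofs are in Appendices A.6 and A.7.

### 4.2 CONSEQUENCES FOR EXISTING GNNS

**PPNP and DAGNN.** In the forms considered by ULP, these filters have nonnegative coefficients. Then $\mathrm{Lip}(g)=S(g)$, and (1) gives the bound $L\epsilon$. Any loss requires cancellation between hops.

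**GPR-GNN.** This model allows signed coefficients. Suppose they satisfy $\|\boldsymbol\theta\|_1\le1$ and the learned response is $L$-Lipschitz. Theorem 1 gives $\Lambda(g)\le CL\ln\ln(e^e+K/L)$, whereas the coefficient constraint alone gives $K$.

**APGNN.** The $P$-hop filter of ULP is $\sum_k\beta_k\alpha^kz^{kP}$ with $|\beta_k|\le1$ and $0<\alpha<1$. It has $S(g)\le P\alpha/(1-\alpha)^2$, so the constant stated there for this model is valid in spectral norm. If the learned response has a smaller Lipschitz constant $L>0$, Theorem 2 gives

$$\Lambda(g)\le\frac2\pi L\ln\frac{P\alpha}{L(1-\alpha)^2}+CL.$$

At fixed $L$, the dependence on the hop size and on $1/(1-\alpha)$ is at most logarithmic.

### 4.3 INSTANTIATION: THE ALTERNATING FILTER

Take a finite or infinite sequence of hops $2\le k_0<k_1<\cdots$ of equal parity, with $k_{j+1}\ge2k_j$. Its *alternating filter* is

$$h(z)=\frac{z^{k_0}}{k_0}+2\sum_{j\ge1}(-1)^j\frac{z^{k_j}}{k_j}.\tag{4}$$

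The derivative is a variant of the oscillating series of Hardy (1907). For widely spaced hops, it swings between nearly $1$ and nearly $-1$ as $z\to1$. The $j$-th swing uses only $2/k_j$ of the coefficient budget.

**Lemma 1.** *The filter (4) has $\|\boldsymbol\theta\|_1\le3/k_0$ and $\mathrm{Lip}(h)\le1$. Suppose that $N\ge1$, $q\ge16$ and $k_{j+1}\ge qk_j$ for $m\le j<m+N$. Then, for $0<\epsilon\le1/(2k_{m+N})$,*

$$\omega_h(\epsilon)\ge\epsilon\Big[\Big(1-\frac4{\sqrt q}\Big)\frac2\pi\ln N-3\Big].\tag{5}$$

Factorial hops give one filter that attains the order in Theorem 1 at all small perturbation sizes.

**Proposition 1.** *The filter*

$$h_\star(z)=\frac{z^2}2+2\sum_{n\ge3}(-1)^n\frac{z^{n!}}{n!}$$

*belongs to $\mathcal F(1,1,\infty)$, and $\omega_{h_\star}(\epsilon)=(\frac2\pi+o(1))\,\epsilon\ln\ln(1/\epsilon)$ as $\epsilon\to0$.*

## 5 STABILITY ANALYSIS

Both upper bounds follow from one inequality. Let $\mathrm{Lip}(g)\le L$ with $L>0$. For $j\ge0$, define

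$$r_j=\frac1L\sum_k|\theta_k|\min\{2^j,\ k^22^{-j}\},\qquad \ell_j=\ln(e+r_j).\tag{6}$$

The number $r_j$ controls how much the slope of $g$ can vary at distance about $2^{-j}$ from $\pm1$.

**Theorem 3.** *There are absolute constants $\kappa,C>0$ with the following property. If*

$$\mathcal N=\sum_{j:\,r_j\le1}r_j+\sum_{j:\,r_j>1}\ell_j^{\kappa}$$

*is finite, then all real symmetric contractions $\mathbf B,\mathbf B'$ of equal size satisfy*

$$\|g(\mathbf B)-g(\mathbf B')\|\le L\Big(\frac2\pi\ln(1+\mathcal N)+C\Big)\|\mathbf B-\mathbf B'\|.\tag{7}$$

The proof is in Appendix A.3. The quantity $\mathcal N$ acts as an effective number of frequencies. Summable coefficients make $g$ analytic in the unit disk, so on band $j$ it behaves like a polynomial of degree $O(\ell_j)$. Different bands interact through a triangular truncation, whose norm is logarithmic in their total weight.

For $g\in\mathcal F(1,1,K)$, only $O(\ln K)$ bands matter, and $\mathcal N$ is at most a power of $\ln K$. This produces the double logarithm. Under the budget $S(g)\le S$, one has $\mathcal N\le CS/L$, which produces Theorem 2.

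## 6 CONCLUSION

For $M\le L$, the universal learning principle guarantees spectral-norm stability up to a double logarithm, and this factor is unavoidable. Coefficient summability, introduced to ensure convergence, is what makes the loss so small. Our lower bounds use large dense graphs and worst-case signals, and the absolute constants are not optimized. We leave open the leading constant in Theorem 1 and the optimal dependence on $M$ when $M$ is much larger than $L$.

## REFERENCES

A. B. Aleksandrov and V. V. Peller. Operator Hölder–Zygmund functions. *Adv. Math.*, 2010.

A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. arXiv:1104.3553, 2011.

J. R. Angelos, C. C. Cowen and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 1992.

E. Chien, J. Peng, P. Li and O. Milenkovic. Adaptive universal generalized PageRank graph neural network. *ICLR*, 2021.

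E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 1988.

M. Defferrard, X. Bresson and P. Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. *NeurIPS*, 2016.

Yu. B. Farforovskaya. An example of a Lipschitzian function of selfadjoint operators that yields a nonnuclear increase under a nuclear perturbation. *Zap. Nauchn. Sem. LOMI*, 1972.

F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.

G. H. Hardy. On certain oscillating series. *Quart. J. Math.*, 1907.

B. E. Johnson and J. P. Williams. The range of a normal derivation. *Pacific J. Math.*, 1975.

T. Kato. Continuity of the map $S\mapsto|S|$ for linear operators. *Proc. Japan Acad.*, 1973.

H. Kenlay, D. Thanou and X. Dong. Interpretable stability bounds for spectral graph filters. *ICML*, 2021.

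N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

J. Klicpera, A. Bojchevski and S. Günnemann. Predict then propagate: Graph neural networks meet personalized PageRank. *ICLR*, 2019.

R. Levie, E. Isufi and G. Kutyniok. On the transferability of spectral graph filters. arXiv:1901.10524, 2019.

M. Liu, H. Gao and S. Ji. Towards deeper graph neural networks. *KDD*, 2020.

S. Maskey, R. Levie and G. Kutyniok. Transferability of graph neural networks: an extended graphon approach. *Appl. Comput. Harmon. Anal.*, 2023.

R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

V. V. Peller. Hankel operators in the perturbation theory of unitary and self-adjoint operators. *Funct. Anal. Appl.*, 1985.

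M. Schmidt and G. Mateos. Stable filters for generative modeling of graph signals. arXiv:2609.18759, 2026.

ULP. *Towards the Universal Learning Principle for Graph Neural Networks*. Manuscript.

## A APPENDIX

### A.1 FACTORIZATION OF KERNELS

Let $F$ be a real kernel on $X\times X$ and let $w:X\to[0,\infty)$. We say that $F$ has *cost* $w$, and write $F\prec w$, if there are vectors in a real Hilbert space with

$$F(x,y)=\langle u_x,v_y\rangle,\qquad \|u_x\|^2\le w(x),\quad \|v_x\|^2\le w(x).$$

This is the usual factorization of a Schur multiplier, except that the bound may vary with the point. We use four rules.

**(R1)** Costs add under countable sums, when the total cost is finite, and multiply under products. This follows by taking direct sums and tensor products. Transposition and change of sign preserve cost.

**(R2)** We have $f_1(x)f_2(y)\prec\|f_1\|_\infty\|f_2\|_\infty$. Also $\mathbf 1\{\sigma(x)=\tau(y)\}\prec1$ for integer-valued maps $\sigma,\tau$.

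**(R3)** A kernel of cost $w$ on $Y\times Y$, extended by zero, has cost $w\mathbf 1_Y$. Thus costs on disjoint diagonal blocks do not accumulate.

**(R4)** If intervals $I,J$ are at distance $\Delta>0$, then $\mathbf 1_I(x)\mathbf 1_J(y)/(x-y)\prec1/\Delta$. Indeed, for $I$ to the right of $J$,

$$\frac1{x-y}=\int_0^\infty e^{-t(x-\inf I)}\,e^{-t(\sup J-y)}\,e^{-t\Delta}\,dt,$$

which is a factorization in $L^2(e^{-t\Delta}dt)$.

Write $\Gamma_g(x,y)=(g(x)-g(y))/(x-y)$, with $\Gamma_g(x,x)=g'(x)$.

**Lemma 2.** *Let $g$ be a filter. If $\Gamma_g\prec w$ on a dense subset $X$ of $(-1,1)$, with $w$ constant, then $\|g(\mathbf B)-g(\mathbf B')\|\le w\|\mathbf B-\mathbf B'\|$ for all symmetric contractions.*

*Proof.* By (1), we may assume that the eigenvalues $x_i$ of $\mathbf B$ and $y_j$ of $\mathbf B'$ lie in $X$. Let $\mathbf Y$ be the matrix of $\mathbf B-\mathbf B'$, with rows in the eigenbasis of $\mathbf B$ and columns in that of $\mathbf B'$. In these bases, $g(\mathbf B)-g(\mathbf B')$ has entries $\Gamma_g(x_i,y_j)Y_{ij}$. This matrix equals $U^*(\mathbf Y\otimes I)V$, where $Ue_i=e_i\otimes u_{x_i}$ and $Ve_j=e_j\otimes v_{y_j}$. Both $U$ and $V$ have norm at most $\sqrt w$. $\square$

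### A.2 TWO AUXILIARY ESTIMATES

The first estimate is a known consequence of the Besov-space bound of Peller (1985). We include a direct proof.

**Lemma 3.** *Let $f$ be $C^2$ on a bounded open interval $U$, with $|f'|\le L$ and $|f''|\le LR/|U|$, where $R\ge1$. Then $\Gamma_f\prec CL(1+\ln R)$ on $U$.*

*Proof.* Rescale so that $U=(0,1)$. For $x\ne y$, take the first level $l$ at which the half-open dyadic intervals $I\ni x$ and $J\ni y$ are neither equal nor adjacent. Their indices then differ by $2$ or $3$. The resulting squares $I\times J$ partition the off-diagonal pairs. Each point lies in $I\cup J$ for at most eight squares of level $l$.

For such a square, $I$ and $J$ are at distance at least $2^{-l}$, and their convex hull has length at most $4\cdot2^{-l}$. Subtract from $f$ its tangent line at a point of the hull, and call the result $\tilde f$. On the hull,

$$|\tilde f'|\le\mu_l:=L\min\{2,\ 4R2^{-l}\},\qquad|\tilde f|\le4\cdot2^{-l}\mu_l.$$

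By (R1)–(R4), the kernel

$$\Gamma_f(x,y)-f'(x)=\frac{\tilde f(x)-\tilde f(y)}{x-y}-\tilde f'(x),$$

restricted to $I\times J$, has cost $9\mu_l\mathbf 1_{I\cup J}$. The left side vanishes on the diagonal. Summing gives $\Gamma_f\prec L+72\sum_l\mu_l\le CL(1+\ln R)$. $\square$

The second estimate is a weighted form of the classical bound for triangular truncation.

**Lemma 4.** *Let $p_1,\dots,p_m>0$ sum to $1$. The kernel $\operatorname{sgn}(b'-b)$ on $\{1,\dots,m\}$, with $\operatorname{sgn}0=0$, has cost $w(b)=\frac2\pi\ln(1/p_b)+C$.*

*Proof.* Divide $[0,1]$ into consecutive intervals $J_b$ with lengths $p_b$ and midpoints $z_b$. The Fourier series

$$\operatorname{sgn}t=\sum_{n\ge1\text{ odd}}\frac4{\pi n}\sin(\pi nt)$$

converges boundedly for $|t|<1$. Put $t=v-u$ and average over $u\in J_b$ and $v\in J_{b'}$. This gives

$$\operatorname{sgn}(b'-b)=\sum_{n\ge1\text{ odd}}\frac4{\pi n}\,\sigma_{nb}\,\sigma_{nb'}\sin\big(\pi n(z_{b'}-z_b)\big),\qquad\sigma_{nb}=\frac{\sin(\pi np_b/2)}{\pi np_b/2}.$$

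The sine of a difference is an inner product of two unit vectors in $\mathbb R^2$. Hence the cost at $b$ is at most

$$\sum_{n\ge1\text{ odd}}\frac4{\pi n}\min\{1,(np_b)^{-2}\}\le\frac2\pi\ln\frac1{p_b}+C.\qquad\square$$

### A.3 PROOF OF THEOREM 3

For $j\ge0$, define the bands $I_j=(1-2^{-j},\,1-2^{-j-1})$ and $I_{-j-1}=-I_j$. Their union $X$ is dense in $(-1,1)$. Let $i(x)$ be the index of the band containing $x$. Call a pair *near* if $|i(x)-i(y)|\le1$, and *far* otherwise. We split $\Gamma=\Gamma_g$ into parts and add their costs.

**Step 1: near pairs.** For $j\ge0$, let $U_j$ be the convex hull of $I_{j-1}\cup I_j\cup I_{j+1}$. Then $|U_j|\le2^{1-j}$, and $1-|x|\ge\delta:=2^{-j-2}$ on $\pm U_j$.

Fix $x\in\pm U_j$. The binomial theorem gives $\binom km|x|^{k-m}\delta^m\le1$. Using this for $(k,m)$ and for $(k-2,m-2)$, we obtain, for $k\ge m\ge2$,

$$\frac{k!}{(k-m)!}|x|^{k-m}\le m!\,\delta^{1-m}\min\{\delta^{-1},k^2\delta\}.$$

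Consequently $|g^{(m)}(x)|\le4Lr_j\,m!\,\delta^{1-m}$ for $m\ge2$.

Let $p$ be the Taylor polynomial of $g'$ at $x$ of degree $n=\lceil\log_2(2+r_j)\rceil$. On $[x-\delta/4,\,x+\delta/4]$,

$$|g'-p|\le4Lr_j\sum_{l>n}(l+1)4^{-l}\le4Lr_j2^{-n}\le4L.$$

So $|p|\le5L$ on this interval. Bernstein's inequality states that a polynomial of degree at most $n$, bounded by $A$ on $[x-\rho,x+\rho]$, has derivative at most $nA/\rho$ in absolute value at $x$. Therefore

$$|g''(x)|=|p'(x)|\le20Ln/\delta.$$

Lemma 3, with $R=160n\le C\ell_j$, now gives $\Gamma\prec C_0L(1+\ln\ell_j)$ on $U_j$ and on $-U_j$. Here $C_0$ is a fixed absolute constant. We set $\kappa=3\pi C_0/2$.

The near part of $\Gamma$ equals

$$\sum_{i\in\mathbb Z}\Gamma\,\mathbf 1_{(I_i\cup I_{i+1})^2}-\sum_{i\in\mathbb Z}\Gamma\,\mathbf 1_{I_i^2}.$$

For each block, use the smallest of the bounds just proved that applies to it. A point of $\pm I_j$ lies in three blocks, each contained in $\pm U_j$. At such a point, the near part therefore has cost at most

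$$3C_0L(1+\ln\ell_j)=\frac2\pi L\ln\ell_j^\kappa+3C_0L.\tag{8}$$

**Step 2: far pairs of opposite sign.** These pairs form the rectangles $(\frac12,1)\times(-1,0)$ and $(0,\frac12)\times(-1,-\frac12)$, together with their transposes. Since $|g-g(0)|\le L$, rule (R4) gives total cost at most $16L$.

**Step 3: far pairs of equal sign.** We treat $x,y>0$. The negative side follows by applying the same argument to $g(-z)$, which has the same numbers $r_j$. By (R3), the costs of the two sides do not add.

Put $a(x)=(g(1)-g(x))/(1-x)$, so that $|a|\le L$. For $x<y$, write $s=1-x$ and $t=1-y$. Then

$$\Gamma(x,y)=a(x)+\big(a(x)-a(y)\big)\frac t{s-t}.\tag{9}$$

If $i(y)-i(x)=d\ge2$, then

$$\frac t{s-t}=\sum_{m\ge1}2^{-(d-1)m}\,\big(2^{i(x)+1}s\big)^{-m}\big(2^{i(y)}t\big)^m.$$

The last two factors lie in $[0,1]$ and each depends on one variable. Also $\sum_{d\ge2}\sum_{m\ge1}2^{-(d-1)m}\le2$. By (R1) and (R2), the second term of (9), restricted to far pairs with $x<y$, has cost $4L$. So does its transpose.

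Next, use the identity

$$a(\min\{x,y\})=\frac{a(x)+a(y)}2+\frac{a(x)-a(y)}2\operatorname{sgn}(y-x),\tag{10}$$

and define

$$H(x,y)=\frac{a(x)-a(y)}2\operatorname{sgn}\big(i(y)-i(x)\big).$$

The indicator of far pairs has cost $4$, and the restriction of $H$ to near pairs has cost $2L$. Hence, on the positive side,

$$\Gamma\,\mathbf 1_{\rm far}-H\prec8L+4L+2L=14L.\tag{11}$$

**Step 4: grouping the bands.** Call $j\ge0$ *heavy* if $r_j>1$, and *light* otherwise. Each heavy index forms its own group, with weight $\ell_j^\kappa\ge1$. Cut each maximal run of light indices from left to right, closing a group as soon as its sum of $r_j$ exceeds $1$. Any remainder of the run forms one more group. Every light group has $\sum r_j\le2$ and receives weight $1$.

The number of light groups is at most $1+\#\{\text{heavy }j\}+\sum_{\text{light}}r_j$. So there are finitely many groups, and their total weight satisfies $W\le1+2\mathcal N$.

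Within a heavy group, $H=0$. To treat a light group, expand $a(x)=\sum_k\theta_k\sum_{l<k}x^l$. This gives

$$|a'(x)|\le\sum_k|\theta_k|\min\{k^2,(1-x)^{-2}\},\qquad\text{so}\qquad\int_{I_j}|a'|\le2Lr_j.$$

If the group spans $(x_0,x_1)$, then $\int_{x_0}^{x_1}|a'|\le4L$. Factorizing in $L^2(|a'(z)|\,dz)$, we get

$$a(\min\{x,y\})=a(x_0)+\int_{x_0}^{x_1}a'(z)\mathbf 1_{z<x}\mathbf 1_{z<y}\,dz\ \prec\ 5L.$$

By (10), $H$ is the product of $a(\min\{x,y\})-\frac12(a(x)+a(y))$ and $\mathbf 1\{i(x)\ne i(y)\}$. These factors have costs $6L$ and $2$. By (R3), the entire within-group part of $H$ has cost $12L$.

Number the groups from left to right. Let $b(x)$ be the group of $x$, and let $\nu(x)$ be its weight. The remaining part of $H$ is $\frac12(a(x)-a(y))\operatorname{sgn}(b(y)-b(x))$. Apply Lemma 4 with probabilities proportional to the weights. The cost at $x$ is at most

$$\frac2\pi L\ln\frac W{\nu(x)}+CL.\tag{12}$$

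**Step 5: adding the costs.** Let $x\in\pm I_j$. If $j$ is heavy, then $\nu(x)=\ell_j^\kappa$, and the terms involving $\ell_j$ in (8) and (12) cancel. If $j$ is light, then $\nu(x)=1$ and $\ell_j\le\ln(e+1)$. In both cases, including Step 2 and (11), the total cost is at most

$$\frac2\pi L\ln W+CL\le\frac2\pi L\ln(1+\mathcal N)+CL.$$

Lemma 2 gives (7). $\square$

### A.4 FROM MATRICES TO UNWEIGHTED GRAPHS

The lower bounds are first proved for signed matrices. We transfer them to graphs with two standard tools: Gaussian second quantization (Nelson, 1973) and block-model sampling.

**Lemma 5.** *Let $g$ be a filter and $0<\epsilon<1$. Let $\mathbf B,\mathbf E$ be real symmetric $N\times N$ matrices with $\|\mathbf B\|\le1-\epsilon$ and $\|\mathbf E\|\le1$. Then*

$$\omega_g(\epsilon)\ge\|g(\mathbf B+\epsilon\mathbf E)-g(\mathbf B)\|.$$

*This remains true if $\omega_g$ is restricted to unweighted graphs in which each node loses, and gains, a number of edges at most $\epsilon$ times its degree.*

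*Proof.* Fix $0<\eta<\epsilon$. By continuity, it suffices to obtain the lower bound $\|g(\mathbf B+\eta\mathbf E)-g(\mathbf B)\|$.

For a symmetric contraction $\mathbf R$, let $(\xi,\xi')$ be jointly Gaussian standard vectors in $\mathbb R^N$ with cross-covariance $\mathbf R$. Define $\mathcal M_{\mathbf R}f(\xi)=\mathbb E[f(\xi')\mid\xi]$ on Gaussian $L^2$. This operator is a self-adjoint contraction that preserves positivity and constants. It sends $\langle\mathbf w,\cdot\rangle$ to $\langle\mathbf R\mathbf w,\cdot\rangle$. Put

$$\mathcal M=(1-\eta)\mathcal M_{\mathbf B/(1-\eta)}+\eta\mathcal M_{\mathbf 0},\qquad\mathcal M'=(1-\eta)\mathcal M_{\mathbf B/(1-\eta)}+\eta\mathcal M_{\mathbf E}.$$

The operator $\mathcal M_{\mathbf 0}$ projects onto constants, so $\mathcal M'-\mathcal M=\eta\mathcal M_{\mathbf E}(I-\mathcal M_{\mathbf 0})$ has norm at most $\eta$. The linear functions form an isometric copy of $\mathbb R^N$, on which $\mathcal M$ and $\mathcal M'$ act as $\mathbf B$ and $\mathbf B+\eta\mathbf E$.

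Divide each coordinate into $2^r$ intervals of equal Gaussian measure. Let $\Pi$ be the conditional expectation on the resulting $m=2^{rN}$ cells. The compressions of $\mathcal M,\mathcal M'$ to the range of $\Pi$ are symmetric stochastic matrices $\mathbf Q,\mathbf Q'$ with $\|\mathbf Q-\mathbf Q'\|\le\eta$. Their difference is $\eta$ times a difference of stochastic matrices. Hence its positive and negative parts have row sums at most $\eta$.

As $r\to\infty$, we have $\Pi\to I$ strongly. Summability of the coefficients gives $g(\Pi\mathcal M\Pi)\Pi\to g(\mathcal M)$ strongly, and likewise for $\mathcal M'$. Testing on linear functions yields

$$\liminf_{r\to\infty}\|g(\mathbf Q')-g(\mathbf Q)\|\ge\|g(\mathbf B+\eta\mathbf E)-g(\mathbf B)\|.\tag{13}$$

Fix $r$ and replace each cell by $s$ nodes. For each pair of distinct nodes, in cells $b$ and $b'$, draw an independent uniform variable on $[0,1]$. Join the pair in $\mathcal G$ if the variable is at most $Q_{bb'}$, and in $\mathcal G'$ if it is at most $Q'_{bb'}$. Add all self-loops.

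Let $s\to\infty$. By Hoeffding's inequality and a union bound, with probability tending to one, all degrees are $(1+o(1))s$ and each node loses and gains at most $(\eta+o(1))s$ edges. Expanding the trace gives $\mathbb E\operatorname{tr}(\mathbf A-\mathbb E\mathbf A)^4\le2(ms)^3$, so $\|\mathbf A-\mathbb E\mathbf A\|=o(s)$ in probability. Writing $\mathbf J$ for the $s\times s$ all-ones matrix, we conclude that

$$\|\tilde{\mathbf A}-\mathbf Q\otimes\mathbf J/s\|\to0,\qquad\|\tilde{\mathbf A}'-\mathbf Q'\otimes\mathbf J/s\|\to0$$

in probability. One orthogonal change of basis turns the two comparison matrices into $\mathbf Q\oplus\mathbf 0$ and $\mathbf Q'\oplus\mathbf 0$. Thus the graphs meet all the constraints with probability tending to one. By (1), their filter distance tends to $\|g(\mathbf Q')-g(\mathbf Q)\|$ in probability. Now apply (13). $\square$

### A.5 PROOF OF LEMMA 1

**The two constraints.** The coefficient bound follows from $k_j\ge2^jk_0$. Throughout this proof, terms beyond the last hop are read as zero. We have

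$$h'(z)=\sum_j(-1)^j\big(z^{k_j-1}-z^{k_{j+1}-1}\big).$$

On $[0,1)$, the brackets are nonnegative and sum to at most $1$. The hops have equal parity, so $|h'(-z)|=|h'(z)|$. Hence $\mathrm{Lip}(h)\le1$.

**Divided differences.** For $0<t\le1$, let $\varphi_k(t)=t^{-1}\int_{1-t}^1z^{k-1}dz$. This lies in $[0,1]$, decreases in $k$, and satisfies $1-kt/2\le\varphi_k(t)\le1/(kt)$. The function $a(x)=(h(1)-h(x))/(1-x)$ obeys

$$a(1-t)=\sum_j(-1)^j\big(\varphi_{k_j}(t)-\varphi_{k_{j+1}}(t)\big).$$

Again the brackets are nonnegative and sum to at most $1$. For $m\le j<m+N$, put $t_j=(k_jk_{j+1})^{-1/2}$ and $x_j=1-t_j$. Then

$$(-1)^ja(x_j)\ge2\big(\varphi_{k_j}(t_j)-\varphi_{k_{j+1}}(t_j)\big)-1\ge1-3/\sqrt q.$$

For $i<j$ in this range, $t_j/t_i\le1/q$. Identity (9) gives

$$(-1)^i\,\Gamma_h(x_i,x_j)\ge1-\frac3{\sqrt q}-\frac2{q-1}\ge1-\frac4{\sqrt q}=:\gamma\ge0.\tag{14}$$

**The perturbation.** Let $\mathbf B=\operatorname{diag}(x_m,\dots,x_{m+N-1})$. Define

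$$E_{ij}=\frac{2(-1)^i}{\pi(j-i)}\ \text{ if $j-i$ is odd},\qquad E_{ij}=0\ \text{ otherwise}.$$

The matrix $\mathbf E$ is symmetric. Up to the signs of its rows, it is a finite section of the Toeplitz operator with symbol $\sqrt{-1}\,\operatorname{sgn}\vartheta$ on $(-\pi,\pi)$. Hence $\|\mathbf E\|\le1$.

Put $\Phi(u)=h(\mathbf B+u\mathbf E)$. Termwise differentiation gives $\Phi'(0)_{ij}=\Gamma_h(x_i,x_j)E_{ij}$. Testing on the constant unit vector and using (14),

$$\|\Phi'(0)\|\ge\gamma\,\frac4\pi\sum_{\substack{1\le d<N\\ d\text{ odd}}}\Big(\frac1d-\frac1N\Big)\ge\gamma\,\frac2\pi(\ln N-1).\tag{15}$$

**The remainder.** Since $t_j\ge1/k_{m+N}\ge2\epsilon$, we have $\|\mathbf B+u\mathbf E\|\le1-\epsilon$ for $0\le u\le\epsilon$. Set $k_{-1}=1$, so that $k_j-1\le2(k_j-k_{j-1})$ for every $j\ge0$. Then

$$\|\Phi''(u)\|\le2\sum_j(k_j-1)(1-\epsilon)^{k_j-2}\le4\sum_{k\ge2}(1-\epsilon)^{k-2}=\frac4\epsilon.$$

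Taylor's formula gives $\|\Phi(\epsilon)-\Phi(0)\|\ge\epsilon\|\Phi'(0)\|-2\epsilon$. Combining this with (15) and Lemma 5 proves (5). $\square$

### A.6 PROOFS OF THEOREMS 1 AND 2

**Upper bound in Theorem 1.** Let $K_\epsilon=\min\{K,1/\epsilon\}$. If $T<1$, then (1) gives $\omega_g(\epsilon)\le2M\epsilon K_\epsilon=2L\epsilon T$. Assume from now on that $T\ge1$.

If $K\le1/\epsilon$, put $\hat g=g$. Otherwise put $\hat g(z)=g((1-\epsilon)z)$, which is the exponential damping used in APGNN. In both cases $\mathrm{Lip}(\hat g)\le L$ and $|g-\hat g|\le L\epsilon$ on $[-1,1]$. Therefore

$$\omega_g(\epsilon)\le2L\epsilon+\epsilon\Lambda(\hat g).\tag{16}$$

Since $k^2e^{-k\epsilon}\le\epsilon^{-2}$, the coefficients of $\hat g$ satisfy $\sum|\hat\theta_k|\le M$ and $\sum k^2|\hat\theta_k|\le MK_\epsilon^2$. Its numbers (6) thus obey

$$r_j\le T\,2^{-|j-\log_2K_\epsilon|}.$$

At most $1+2\log_2T$ indices satisfy $|j-\log_2K_\epsilon|\le\log_2T$. Each contributes at most $\ln^\kappa(e+T)$ to $\mathcal N$. The other indices are light and contribute at most $4$ in total. Hence $\ln(1+\mathcal N)\le C\ln\ln(e^e+T)$. Theorem 3 and (16) give the upper bound. We have not used $M\le L$.

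**Lower bound in Theorem 1.** Let $k=\lfloor\min\{L/M,K_\epsilon\}\rfloor\ge1$. The filter $Mz^k$ belongs to $\mathcal F(M,L,K)$, and $k\epsilon\le1$. Lemma 5, with the scalars $\mathbf B=1-\epsilon$ and $\mathbf E=1$, bounds its modulus below by

$$M\big(1-(1-\epsilon)^k\big)\ge\tfrac12Mk\epsilon\ge\tfrac14L\epsilon\min\{1,T\}.$$

This suffices whenever $T$ is below a fixed absolute constant.

For larger $T$, put $P=\lceil L/M\rceil\le2L/M$ and $N=\lfloor\log_{64}(T/16)\rfloor$. Let $h$ be the alternating filter with hops $k_j=4P\cdot64^j$ for $0\le j\le N$. Then $3L/k_0\le M$ and $2k_N\le K_\epsilon$. So $Lh\in\mathcal F(M,L,K)$, and Lemma 1 applies with $q=64$:

$$\omega_{Lh}(\epsilon)\ge L\epsilon\Big(\frac1\pi\ln N-3\Big).$$

Once $T$ exceeds an absolute constant, this is at least $cL\epsilon\ln\ln(e^e+T)$. $\square$

**Proof of Theorem 2.** Splitting at $2^j=k$ gives $\sum_{j\ge0}\min\{2^j,k^22^{-j}\}\le4k$. Hence $\sum_jr_j\le4S/L$. Since $\ln^\kappa(e+r)\le Cr$ for $r>1$, we get $\mathcal N\le CS/L$. Theorem 3 gives the upper bound.

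The lower bound is trivial if $S/L<3$. Otherwise, let $N=\lfloor(S/L-1)/2\rfloor\ge S/(6L)$. For an integer $q\ge16$, take the hops $k_j=2q^j$ with $0\le j\le N$. The polynomial $Lh$ is $L$-Lipschitz, and $S(Lh)=L(1+2N)\le S$. Lemma 1 gives

$$\Lambda(Lh)\ge L\Big[\Big(1-\frac4{\sqrt q}\Big)\frac2\pi\ln N-3\Big].$$

Letting $q\to\infty$ proves the claim. $\square$

### A.7 PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Corollary 1.** If $\inf w_k/k>0$, the constraint implies $S(g)<\infty$, and (1) applies. Otherwise, since $w_k\ge1$, the ratio $w_k/k$ tends to zero along a subsequence of fixed parity. From it choose hops with $k_0\ge2$, $k_{j+1}\ge64k_j$ and $w_{k_j}/k_j\le2^{-j}$. Their alternating filter is $1$-Lipschitz and has $\sum w_k|\theta_k|\le4$. Lemma 1 gives $\Lambda(h)\ge\frac1\pi\ln N-3$ for every $N$, so $\Lambda(h)=\infty$. $\square$

**Proposition 1.** The filter $h_\star$ is (4) with $k_j=(j+2)!$. It is therefore $1$-Lipschitz, and $\|\boldsymbol\theta\|_1=2e-\frac92<1$.

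For small $\epsilon$, let $n$ be the largest integer with $2\cdot n!\le1/\epsilon$. Stirling's formula gives $\ln n\sim\ln\ln(1/\epsilon)$. Apply Lemma 1 to the hops $q!,\dots,n!$, with $q=\lfloor n/2\rfloor$ and $N=n-q$. Since $(\ln n)/\sqrt q$ is bounded,

$$\omega_{h_\star}(\epsilon)\ge\epsilon\Big(\frac2\pi\ln n-C\Big).$$

For the upper bound, put $\hat h(z)=h_\star((1-\epsilon)z)$. The hops beyond $n!$ exceed $1/(2\epsilon)$ and at least double at each step. Hence

$$S(\hat h)\le2\sum_je^{-\epsilon k_j}\le2n+C.$$

Theorem 2 and (16) give $\omega_{h_\star}(\epsilon)\le\epsilon(\frac2\pi\ln n+C)$. $\square$
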